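# Mixed Integer Cuts Via Lifting: Zero, One or a Continuum of Extreme Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dey and Wolsey [10] showed that the two-row inequalities defined by splits and by two classes of maximal lattice-free triangles have a unique lifting that is extreme for the mixed integer infinite-group problem. For the remaining triangles they gave a sufficient condition for one particular lifting to be extreme, and for quadrilaterals they obtained only a negative result. We determine the number of extreme liftings for any number of rows and any closed lattice-free convex set with the fractional point in its interior. The set need not be maximal, polyhedral or rational.

There is no extreme lifting unless the recession cone of the set is a rational subspace, so assume that it is. If the trivial fill-in function is minimal, there is one extreme lifting or none, according as the inequality on the continuous variables is extreme or not. In every other case there are continuum many, and they form a dense $G_\delta$ set among the minimal liftings, even when the inequality on the continuous variables is not extreme. For every maximal lattice-free quadrilateral that defines an extreme continuous inequality, we also give two extreme liftings in closed form. Their pointwise maximum is the trivial fill-in function and their pointwise minimum is the exact lifting coefficient.

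## 1 Introduction

A cutting plane from $n$ rows of a simplex tableau can be specified by two functions. A function $\pi$ gives the coefficients of the continuous variables, and a function $\phi$ gives those of the integer variables. In the lifting approach, one first takes $\pi$ to be the gauge of a lattice-free convex set $P(\pi)$, and then looks for $\phi$ such that $(\phi,\pi)$ is extreme. We ask for which $\pi$ this is possible, and in how many ways.

Dey and Wolsey [10] studied the case in which $n=2$ and $\pi$ is extreme for the continuous problem. They proved that the trivial fill-in function $\phi^0$ is the only answer when $P(\pi)$ is a split, a triangle with several integer points inside one side, or an integral triangle with one integer point inside each side. For the other triangles and for quadrilaterals they proved that $\phi^0$ is not minimal. They also exhibited a triangle with two extreme liftings, and gave a sufficient condition for extremality of a certain lifting of a triangle.

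Later work has mostly concerned uniqueness of minimal liftings. Basu et al. [2] characterized it in all dimensions by a covering property, which was developed by Basu, Cornuéjols and Köppe [3] and by Averkov and Basu [1]. In the non-unique case, Dey and Wolsey [11] and Basu, Dey and Paat [4] treated special families of triangles. The slope theorems [12, 9, 5] establish extremality for functions with at most $n+1$ slopes, so they do not apply to quadrilaterals.

A second line of work concerns approximation. Basu, Hildebrand and Molinaro [6] for one row, and Lebair and Basu [15] for $n$ rows, showed that extreme functions are dense among the continuous minimal functions of the pure integer problem with rational right-hand side. Their approximations use the gauge of a small simplex, and so do not preserve the coefficients of the continuous variables. The closest precedent for keeping $\pi$ fixed is the two-slope construction of Köppe and Zhou [14], which applies to one row and to rational piecewise linear functions.

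Our main result is Theorem 13. Let $P(\pi)\subseteq\mathbb R^n$ be any closed lattice-free convex set with the fractional point in its interior. An extreme lifting can exist only if the recession cone of $P(\pi)$ is a rational subspace. Under this condition there are two cases.

1. If $\phi^0$ is minimal, it is the only minimal lifting, and $(\phi^0,\pi)$ is extreme exactly when $\pi$ is extreme.
2. If $\phi^0$ is not minimal, every uniform neighborhood of every minimal lifting contains continuum many $\phi$ such that $(\phi,\pi)$ is extreme. When $P(\pi)$ is a polyhedron, these can be taken piecewise linear with exactly the slopes of $\pi$.

The first case follows the arguments of [10], and the second is our contribution. It shows that the multiplicity seen in one example in [10] occurs whenever trivial fill-in fails, in every dimension. It also needs neither extremality nor minimality of $\pi$.

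Section 2 fixes notation and reduces the problem to bounded sets. Section 3 treats the case in which $\phi^0$ is minimal. Section 4 develops a symmetrized fill-in procedure and a test for extremality that allows any number of slopes. Section 5 proves the main theorem. In Section 6 we return to two rows, construct two explicit extreme liftings for quadrilaterals, and list the number of extreme liftings for all planar sets. Section 7 gives examples and Section 8 concludes.

## 2 Preliminaries

### 2.1 Mixed integer infinite-group problem

Fix $f\in\mathbb R^n\setminus\mathbb Z^n$ and put $r=-f$. We consider the finitely supported $x:\mathbb R^n\to\mathbb Z_+$ and $y:\mathbb R^n\to\mathbb R_+$ with

$$f+\sum_u u\,x(u)+\sum_w w\,y(w)\in\mathbb Z^n. \tag{1}$$

A function $g$ is *periodic* if it is invariant under $\mathbb Z^n$. We write $g^*(u)=1-g(r-u)$ and call $g$ *symmetric* if $g^*=g$. The map $g\mapsto g^*$ is an order-reversing involution. In particular, two symmetric functions with $g\le g'$ are equal.

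**Definition 1** *A pair $\phi,\pi:\mathbb R^n\to\mathbb R_+$, with $\phi$ periodic and $\phi(0)=0$, is valid if $\sum\phi(u)x(u)+\sum\pi(w)y(w)\ge1$ for all solutions of (1). It is minimal if no other valid pair lies pointwise below it. It is extreme if it is not the average of two distinct valid pairs. The same terms are applied to $\pi$ alone, using the solutions with $x=0$.*

Extreme pairs are minimal, and every valid pair lies above a minimal one. If a minimal pair is the average of two valid pairs, then both are minimal. We use Johnson's characterization of minimality.

**Theorem 2 ([13, Theorem 6.1])** *A pair $\phi,\pi:\mathbb R^n\to\mathbb R_+$, with $\phi$ periodic and $\phi(0)=0$, is a minimal valid pair if and only if $\phi$ is subadditive and symmetric and $\pi(w)=\lim_{h\downarrow0}\phi(hw)/h$ for all $w$.*

For a minimal pair it follows that $\pi$ is sublinear, that $\phi\le\pi$, and that

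$$\phi(u+w)\le\phi(u)+\pi(w)\qquad\text{for all }u,w. \tag{2}$$

### 2.2 Lattice-free sets and lifting functions

If $(\phi,\pi)$ is minimal, then $P(\pi)=\{f+w:\pi(w)\le1\}$ is closed and convex, and its interior contains $f$ but no integer point. From now on $P(\pi)$ is any set with these properties, and $\pi$ is the gauge of $P(\pi)-f$. Such a $\pi$ is valid.

The *trivial fill-in function* is

$$\phi^0(u)=\inf_{z\in\mathbb Z^n}\pi(u+z).$$

It is periodic and subadditive, and $\phi^0(r)\ge1$. The same formula turns any valid function of the continuous variables into a valid pair, since an integer column may be shifted by an integer vector and then regarded as continuous [10, Lemma 14].

**Definition 3** *Let $\mathcal M(\pi)$ be the set of periodic, subadditive and symmetric functions $\phi$ with $0\le\phi\le\pi$. Let $\mathcal E(\pi)$ be the set of $\phi$ such that $(\phi,\pi)$ is extreme. Their members are the minimal liftings and the extreme liftings of $\pi$.*

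By Theorem 2, $\mathcal M(\pi)$ consists of the pointwise minimal $\phi$ for which $(\phi,\pi)$ is valid. It is nonempty and contains $\mathcal E(\pi)$, and $\phi^0\in\mathcal M(\pi)$ exactly when $\phi^0$ is symmetric.

Every $\phi\in\mathcal M(\pi)$ satisfies $\phi\le\phi^0$ and (2). Hence $\mathcal M(\pi)$ is compact in the uniform norm, by the Arzelà–Ascoli theorem. For $\phi\in\mathcal M(\pi)$, subadditivity shows that

$$\pi_\phi(w):=\lim_{h\downarrow0}\phi(hw)/h=\sup_{h>0}\phi(hw)/h\le\pi(w),$$

and $(\phi,\pi_\phi)$ is a minimal pair.

**Lemma 4** *Let $R=\{w:\pi(w)=0\}$ be the recession cone of $P(\pi)$.*

1. *If $(\phi,\pi)$ is a minimal pair for some $\phi$, then $R$ is a rational linear subspace.*
2. *If $R$ is a rational linear subspace, then projection along $R$ identifies $\phi^0$, $\mathcal M(\pi)$ and $\mathcal E(\pi)$ with the corresponding objects for a bounded set in dimension $n-\dim R$.*

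**Proof.** 1. The zero set $Z$ of $\phi$ is closed, periodic and closed under addition. A nonempty closed subsemigroup of a torus is a subgroup, so $Z$ is a closed subgroup of $\mathbb R^n$ containing $\mathbb Z^n$. Its component $L$ through the origin is therefore a rational subspace. Since $\phi\le\pi$, we have $R\subseteq L$. By Theorem 2, $\pi$ vanishes on $L$, so $R=L$.

2. After a unimodular change of coordinates, $R$ is a coordinate subspace. A nonnegative subadditive function bounded by $2\pi$ vanishes on $R$, and so is invariant under $R$. This applies to $\pi$, to $\phi^0$ and to the members of $\mathcal M(\pi)$. It also applies to any two minimal pairs whose average has continuous part $\pi$. Deleting the coordinates of $R$ preserves the conditions of Theorem 2, which gives the claim. □

## 3 Unique lifting functions

The next statement is essentially the case of the trivial subgroup in [10, Proposition 20 and Theorem 41]. We include the proof for $n$ rows.

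**Proposition 5** *Suppose that the recession cone of $P(\pi)$ is a rational subspace and that $\phi^0$ is symmetric. Then $P(\pi)$ is maximal lattice-free and $\mathcal M(\pi)=\{\phi^0\}$. The pair $(\phi^0,\pi)$ is extreme if and only if $\pi$ is extreme.*

**Proof.** After the projection of Lemma 4, $\pi$ is positive away from the origin. Hence $\phi^0=\pi$ near the origin, and $(\phi^0,\pi)$ is minimal by Theorem 2. The gauge of a larger lattice-free set, together with its trivial fill-in function, would be a smaller valid pair. Thus $P(\pi)$ is maximal. Every member of $\mathcal M(\pi)$ is symmetric and lies below $\phi^0$, so it equals $\phi^0$.

Suppose that $\pi$ is extreme and that $(\phi^0,\pi)$ is the average of valid pairs $(\phi_\pm,\pi_\pm)$. Then $\pi_\pm=\pi$, so $\phi_\pm\in\mathcal M(\pi)=\{\phi^0\}$.

Conversely, suppose that $\pi$ is the average of distinct valid functions $\pi_\pm$, with trivial fill-in functions $\phi^0_\pm$. The average of the pairs $(\phi^0_\pm,\pi_\pm)$ is valid and lies below $(\phi^0,\pi)$. By minimality it equals $(\phi^0,\pi)$, which is therefore not extreme. □

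## 4 Coefficients for integer variables in general: fill-in and symmetrization

In this section $P(\pi)$ is bounded. Write

$$\pi(w)=\max_{a\in C}a\cdot w,$$

where $C$ is compact and convex with the origin in its interior. The gradients of $\pi$, at its points of differentiability, are exactly the exposed points of $C$, and $C$ is their closed convex hull [16, Sections 18 and 25].

### 4.1 Fill-in functions

**Definition 6** *A periodic Lipschitz function is steep if its gradient is almost everywhere an extreme point of $C$.*

Steepness is preserved by translating the argument, by adding a constant, and by the map $g\mapsto g^*$. If one function lies above another and they touch at a point where both are differentiable, then their gradients agree there. Consequently minima and maxima of finitely many steep functions are steep, and so is the pointwise median of three.

We use the fill-in procedure of [12, 13, 10] in the following form. Let $G\subset\mathbb R^n\times(0,\infty)$ be compact and at most countable. A point $(v,t)\in G$ stands for a column $v$ with coefficient $t$. Define

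$$\chi_G(u)=\min\Big\{\sum_{j=1}^k t_j+\phi^0\Big(u-\sum_{j=1}^k v_j\Big):\ k\ge0,\ (v_j,t_j)\in G\Big\}, \tag{3}$$

where repetitions are allowed.

**Proposition 7** *Suppose that all coefficients in $G$ are at least $t_0>0$. The minimum in (3) is attained. The function $\chi_G$ is periodic, subadditive and steep, and*

$$\min\{\phi^0,t_0\}\le\chi_G\le\phi^0. \tag{4}$$

*If $G$ is finite and $P(\pi)$ is a polytope, then $\chi_G$ is piecewise linear.*

**Proof.** Only the values $k\le\max\phi^0/t_0$ matter, so compactness gives attainment. Periodicity, subadditivity, (4) and the last assertion follow from (3). Subadditivity and $\chi_G\le\pi$ make $\chi_G$ Lipschitz.

Finally, $\chi_G$ is the attained minimum of countably many functions $t+\pi(\cdot-v)$. Almost everywhere, $\chi_G$ and all these functions are differentiable. At such a point the gradient of $\chi_G$ is a gradient of $\pi$. □

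### 4.2 Symmetrization

A fill-in function is usually not symmetric. Symmetrizing a function around its middle value is an established device, both for group functions [6, 15] and for dual-feasible functions [7]. We need a version that does not increase the function and that preserves steepness.

**Lemma 8** *Let $\chi$ be periodic and subadditive, with $0\le\chi\le\pi$ and $\chi(r)\ge1$. Let $\theta\ge1/3$ be periodic and symmetric, with $\theta(u+v)\le\theta(u)+\chi(v)$ for all $u,v$. Then*

$$\phi=\min\{\chi,\max\{\theta,\chi^*\}\}$$

*belongs to $\mathcal M(\pi)$.*

**Proof.** Subadditivity and $\chi(r)\ge1$ give $\chi^*\le\chi$. Thus $\phi$ is the median of $\chi^*$, $\theta$ and $\chi$. The order-reversing involution permutes these three functions, so $\phi$ is symmetric. Also $0\le\phi\le\pi$ and $\phi\ge\chi^*$, and $\phi\ge\theta$ wherever $\phi\ne\chi$.

By symmetry, subadditivity amounts to $\phi(u)+\phi(v)+\phi(w)\ge1$ whenever $u+v+w=r$. There are three cases.

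1. If $\phi=\chi$ at two of the points, say $u$ and $v$, the sum is at least $\chi(u)+\chi(v)+1-\chi(u+v)\ge1$.
2. If $\phi=\chi$ at exactly one of them, say $u$, the sum is at least $\chi(u)+\theta(v)+\theta(w)\ge\theta(u+v)+\theta(w)=1$.
3. Otherwise the sum is at least $\theta(u)+\theta(v)+\theta(w)\ge1$. □

The constant $1/2$ is an admissible choice of $\theta$, but it is not steep. The next lemma provides a substitute, with no rationality assumption.

**Lemma 9** *For every $\kappa>0$ there is a steep, symmetric, piecewise linear function $\theta$ with $|\theta-1/2|\le\kappa$.*

**Proof.** Choose finitely many extreme points of $C$ whose convex hull has the origin in its interior, and let $\pi_0$ be their support function. The function $\sigma(u)=\min_{z\in\mathbb Z^n}\pi_0(u+z)$ is steep, piecewise linear and subadditive. It is positive outside $\mathbb Z^n$ and equals $\pi_0$ near the origin. For $v\in\mathbb R^n$ put

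$$g_v(u)=\tfrac12+\sigma(u-v)-\tfrac12\sigma(r-2v).$$

Then

$$g_v(u)-g_v^*(u)=\sigma(u-v)+\sigma(r-u-v)-\sigma(r-2v)\ge0. \tag{5}$$

We claim that each point $c$ has a neighborhood on which, for some $v$, the condition $g_v^*<1/2<g_v$ fails everywhere. If $r-2c\notin\mathbb Z^n$, take $v=c$, so that $g_v<1/2$ near $c$. If $r-2c\in\mathbb Z^n$, take $v=c-d$, where $d$ is a short vector interior to a cone on which $\pi_0$ is linear. At $u=c+e$ with $e$ small, (5) equals $\pi_0(d+e)+\pi_0(d-e)-\pi_0(2d)=0$. This proves the claim.

Finitely many of these neighborhoods cover the torus. Let $g_1,\dots,g_m$ be the associated functions. Put $\theta_0=1/2$, and let $\theta_j$ be the median of $g_j^*$, $\theta_{j-1}$ and $g_j$. Every $\theta_j$ is symmetric and piecewise linear.

At each point, $\theta_m$ equals one of the functions $g_j$ or $g_j^*$. Otherwise every $\theta_j$ would equal $1/2$ there, with $g_j^*<1/2<g_j$ for all $j$, contrary to the choice of the cover. Hence $\theta_m$ is steep.

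For a positive integer $L$, the function

$$\theta(u)=\tfrac12+\tfrac1L\Big(\theta_m\big(Lu-\tfrac{L-1}{2}r\big)-\tfrac12\Big)$$

is periodic and symmetric, and it has the same gradients as $\theta_m$. Take $L$ large. □

### 4.3 Some conditions for extremality

Fix an at most countable set $A$ of exposed points of $C$ whose closed convex hull is $C$. If $P(\pi)$ is a polytope, $A$ is the vertex set of $C$. For each $a\in A$, fix $d_a$ with $\nabla\pi(d_a)=a$.

**Definition 10** *Let $a,a'\in A$ be distinct. A function $\phi$ has an $\{a,a'\}$-crease at $u$ if there are positive multiples $w$ of $d_a$ and $w'$ of $d_{a'}$ such that*

$$\phi(u-w)+\pi(w)\le\phi(u),\qquad\phi(u-w')+\pi(w')\le\phi(u), \tag{6}$$

$$\phi(u+e)=\phi(u)+\min\{a\cdot e,\ a'\cdot e\}+o(|e|)\qquad\text{as }e\to0. \tag{7}$$

A crease restricts the ways in which $\pi$ can be split in a decomposition of $(\phi,\pi)$. We combine these restrictions by the triangle argument from the theory of Minkowski summands [17].

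**Proposition 11** *Let $\phi\in\mathcal M(\pi)$ be steep and equal to $\pi$ near the origin. Then $(\phi,\pi)$ is extreme if either of the following holds:*

1. *$\pi$ is extreme;*
2. *$\phi$ has an $\{a,a'\}$-crease for every two distinct $a,a'\in A$.*

**Proof.** The pair is minimal by Theorem 2. Suppose that it is the average of valid, and hence minimal, pairs $(\phi_\pm,\pi_\pm)$. Let $C_\pm$ be the compact convex sets with support functions $\pi_\pm$. We first show that

$$C_+=2\lambda C+c,\qquad C_-=2(1-\lambda)C-c \tag{8}$$

for some $\lambda\in[0,1]$ and $c\in\mathbb R^n$. Under the first hypothesis this holds with $\lambda=1/2$ and $c=0$.

Assume the second hypothesis. The subdifferential of $\pi$ at $d_a$ is a single point, and it is the average of the subdifferentials of $\pi_\pm$. Hence $a_\pm=\nabla\pi_\pm(d_a)\in C_\pm$ exist, and $a_++a_-=2a$.

Consider an $\{a,a'\}$-crease at $u$. By (2), $\phi_\pm(u)\le\phi_\pm(u-w)+\pi_\pm(w)$, and by (6) both inequalities are tight. Therefore

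$$\phi_\pm(u+e)\le\phi_\pm(u-w)+\pi_\pm(w+e)=\phi_\pm(u)+a_\pm\cdot e+o(|e|).$$

The same bound holds with $a'_\pm$. Comparing with (7), we obtain for every $e$

$$2\min\{a\cdot e,a'\cdot e\}\le\min\{a_+\cdot e,a'_+\cdot e\}+\min\{a_-\cdot e,a'_-\cdot e\}.$$

It follows that $(a_+-a'_+)\cdot e$ and $(a_--a'_-)\cdot e$ never have strictly opposite signs. Their sum is $2(a-a')\cdot e$, so both vanish when $(a-a')\cdot e=0$. Hence

$$a_+-a'_+=2\lambda_{aa'}(a-a')\qquad\text{with }\lambda_{aa'}\in[0,1].$$

Three distinct extreme points of $C$ are never collinear. Summing this identity around a triangle of points of $A$ therefore shows that its three multipliers agree. So all the multipliers have a common value $\lambda$, and there is a vector $c$ with

$$a_+=2\lambda a+c,\qquad a_-=2(1-\lambda)a-c\qquad\text{for all }a\in A.$$

Taking closed convex hulls gives the inclusions "$\supseteq$" in (8). Since $\pi_++\pi_-=2\pi$, they are equalities.

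Now consider a point at which $\phi_\pm$ are differentiable and $\nabla\phi$ is an extreme point of $C$. Almost every point qualifies. By (2), $\nabla\phi_\pm\in C_\pm$. Thus

$$\nabla\phi_+=2\lambda a_1+c,\qquad\nabla\phi_-=2(1-\lambda)a_2-c$$

for some $a_1,a_2\in C$. The point $\nabla\phi=\lambda a_1+(1-\lambda)a_2$ is extreme, so $\lambda a_1=\lambda\nabla\phi$.

We have shown that $\nabla\phi_+=2\lambda\nabla\phi+c$ almost everywhere. Both functions are Lipschitz and vanish at the origin, so $\phi_+(u)=2\lambda\phi(u)+c\cdot u$. Periodicity gives $c=0$, and evaluation at $r$ gives $\lambda=1/2$. Hence $(\phi_\pm,\pi_\pm)=(\phi,\pi)$. □

## 5 Non-unique lifting functions

When $\phi^0$ is not symmetric, there is room to lower some coefficients. This observation goes back to [10, Proposition 33] and [2, Proposition 12]. We use that room to insert all the creases required by Proposition 11.

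**Proposition 12** *Suppose that $P(\pi)$ is bounded and $\phi^0$ is not symmetric. Let $\hat\phi\in\mathcal M(\pi)$ and $\epsilon>0$. There are a point $\bar u$ and a nonempty open interval $I$ such that, for every $\bar t\in I$, some $\phi\in\mathcal E(\pi)$ satisfies*

$$\phi(\bar u)=\bar t\qquad\text{and}\qquad\|\phi-\hat\phi\|_\infty\le3\epsilon.$$

*The function $\phi$ is steep and equals $\pi$ near the origin. It is piecewise linear if $P(\pi)$ is a polytope.*

**Proof.** We approximate $\hat\phi$ by a fill-in function, find a coefficient that can be lowered, insert the creases next to it, and symmetrize.

*Step 1: approximation.* Choose a finite set $F$ such that every $u$ has some $v\in F+\mathbb Z^n$ with $\pi(u-v)\le\epsilon$ and $\pi(v-u)\le\epsilon$. Put

$$G=\{(v,\hat\phi(v)+\epsilon):v\in F\},\qquad\chi=\chi_G.$$

A term of (3) that uses $k$ points of $G$ is at least $\hat\phi(u)+k\epsilon$. Together with (2) and the choice of $F$, this gives

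$$\hat\phi\le\chi\le\hat\phi+3\epsilon.$$

In particular $\chi(r)\ge1$.

If $\chi$ were symmetric, it would equal $\hat\phi$. Every minimum in (3) would then have $k=0$, so $\phi^0=\chi$ would be symmetric. This is excluded. Hence the open set

$$\Omega=\{u:\chi(u)+\chi(r-u)>1\}$$

is nonempty.

*Step 2: a coefficient that can be lowered.* Choose $\bar u\in\Omega$ such that none of $\bar u$, $r-\bar u$ and $r-2\bar u$ is integral. Exchanging $\bar u$ and $r-\bar u$ if necessary, assume that $\chi(\bar u)\le\chi(r-\bar u)$. Put $\tau=\min\{\chi(\bar u),1/2\}$, which is positive by (4). We claim that

$$k\tau+\chi(r-k\bar u)>1\qquad\text{for all integers }k\ge1. \tag{9}$$

If $\tau=\chi(\bar u)$, subadditivity bounds the left side below by $\chi(\bar u)+\chi(r-\bar u)>1$. Otherwise $\tau=1/2$ and $\chi(r-\bar u)>1/2$, which settles $k=1$. The case $k=2$ follows from $\chi(r-2\bar u)>0$, and the case $k\ge3$ is immediate.

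For $\bar t\ge\tau/2$ and $k>2/\tau$ we have $k\bar t>1$, so only finitely many $k$ matter. Hence (9) remains true with $\tau$ replaced by any $\bar t$ in some interval $I=(\tau',\tau)$ with $0<\tau'<\tau$.

Fix $\bar t\in I$ and put $t_0=\min\{\epsilon,\bar t/2\}$. By continuity, and again because only finitely many $k$ matter, there is $\nu\in(0,\bar t/2]$ with the following properties.

(i) $\sum_{j=1}^k t_j+\chi(r-\sum_{j=1}^k v_j)>1$ whenever $k\ge1$, $|v_j-\bar u|\le\nu$ and $t_j\ge\bar t-\nu$.

(ii) $\chi(u)>\bar t+\pi(u-\bar u)$ whenever $|u-\bar u|\le\nu$.

(iii) $\phi^0(w)=\pi(w)\le t_0$ whenever $|w|\le2\nu$.

*Step 3: inserting the creases.* Number the two-element subsets of $A$ by $j=1,2,\dots$. The list is finite if $P(\pi)$ is a polytope. For a short vector $e_0\ne0$, put $u_0=\bar u$ and $u_j=\bar u+2^{-j}e_0$. For $j\ge1$ let

$$\gamma_j=\inf_{i\ne j}\pi(u_i-u_j)>0.$$

If the $j$th subset is $\{a,a'\}$, let $W_j$ consist of one positive multiple of $d_a$ and one positive multiple of $d_{a'}$, each satisfying $\pi(w)+\pi(-w)\le\gamma_j/2$. Put $W_0=\{0\}$ and

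$$G'=\{(u_j-w,\ \bar t-\pi(w)):j\ge0,\ w\in W_j\}.$$

The only possible accumulation point of $G'$ is its member $(\bar u,\bar t)$, so $G'$ is compact. Choose $e_0$ so short that $|u_j-\bar u|<\nu$ for all $j$, and that every $(v,t)\in G'$ has $|v-\bar u|\le\nu$ and $t\ge\bar t-\nu$.

Let $\chi'=\chi_{G\cup G'}$. All coefficients in $G\cup G'$ are at least $t_0$. By (i) and $\chi(r)\ge1$, we have $\chi'(r)\ge1$. By (iii) and (4), $\chi'(w)=\pi(w)$ for $|w|\le2\nu$.

Separating one point of $G'$ in (3) gives

$$\chi'(u)=\min\Big\{\chi(u),\ \min_{(v,t)\in G'}\big(t+\chi'(u-v)\big)\Big\}.$$

For $|u-\bar u|\le\nu$, the first entry can be dropped by (ii), and we obtain

$$\chi'(u)=\bar t+\min_{j\ge0,\ w\in W_j}\big(\pi(u-u_j+w)-\pi(w)\big). \tag{10}$$

At $u=u_i$, the terms with $j=i$ vanish. A term with $j\ne i$ is at least

$$\pi(u_i-u_j)-\pi(-w)-\pi(w)\ge\tfrac12\pi(u_i-u_j).$$

Thus $\chi'(u_i)=\bar t$ for every $i\ge0$.

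For fixed $i\ge1$, these lower bounds stay away from zero, and all terms in (10) have a common Lipschitz constant. So only the two terms with $j=i$ matter near $u_i$. This gives (7) at $u_i$ for the $i$th subset of $A$. Condition (6) holds because $\chi'(u_i-w)\le\bar t-\pi(w)$ for $w\in W_i$.

*Step 4: symmetrization.* Take $\theta$ from Lemma 9 with $\kappa<\min\{1/6,\ t_0/2,\ 1/2-\bar t\}$. Since $\theta$ is periodic and its gradients lie in $C$,

$$\theta(u+v)-\theta(u)\le\min\{\phi^0(v),2\kappa\}\le\chi'(v).$$

By Lemma 8, $\phi=\min\{\chi',\max\{\theta,(\chi')^*\}\}$ belongs to $\mathcal M(\pi)$. It is steep, and it is piecewise linear if $P(\pi)$ is a polytope.

We have $\phi\le\chi'$, with equality wherever $\chi'\le1/2-\kappa$. Equality therefore holds near the origin and near each $u_i$. Hence $\phi=\pi$ near the origin, $\phi(\bar u)=\bar t$, and $\phi$ has all the creases of Step 3. By Proposition 11, $(\phi,\pi)$ is extreme.

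Finally, $\phi\le\chi\le\hat\phi+3\epsilon$. Since $\phi$ and $\hat\phi$ are symmetric, this also gives $\phi\ge\hat\phi-3\epsilon$. □

Combining the cases gives the main result.

**Theorem 13** *Let $n\ge1$. Let $P(\pi)\subseteq\mathbb R^n$ be a closed lattice-free convex set with $f$ in its interior, and let $R$ be its recession cone.*

1. *If $R$ is not a rational linear subspace, then $\mathcal E(\pi)=\emptyset$.*
2. *Suppose that $R$ is a rational linear subspace and $\phi^0$ is symmetric. Then $P(\pi)$ is maximal lattice-free. We have $\mathcal E(\pi)=\{\phi^0\}$ if $\pi$ is extreme, and $\mathcal E(\pi)=\emptyset$ otherwise.*
3. *Suppose that $R$ is a rational linear subspace and $\phi^0$ is not symmetric. Then $\mathcal E(\pi)$ is a dense $G_\delta$ subset of $\mathcal M(\pi)$, and every nonempty open subset of $\mathcal M(\pi)$ contains continuum many extreme liftings. If $P(\pi)$ is a polyhedron, continuum many of these are piecewise linear with exactly the gradients of $\pi$.*

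**Proof.** Parts 1 and 2 are Lemma 4 and Proposition 5. Apart from the $G_\delta$ property, part 3 follows from Lemma 4 and Proposition 12, because different values of $\bar t$ give different functions and there are only continuum many continuous functions.

A function $\phi\in\mathcal M(\pi)$ lies outside $\mathcal E(\pi)$ exactly when $\pi_\phi\ne\pi$ or $\phi$ is the average of two distinct members of $\mathcal M(2\pi)$. This follows from Theorem 2 and the linear dependence of $\pi_\phi$ on $\phi$.

The first alternative says that, for some $w\in\mathbb Q^n$ and some integer $k\ge1$, we have $\phi(hw)\le h(\pi(w)-1/k)$ for all $h>0$. For fixed $w$ and $k$ this is a closed condition. In the second alternative, the averages of pairs at distance at least $1/k$ form a compact set for each $k$. Thus $\mathcal M(\pi)\setminus\mathcal E(\pi)$ is a countable union of closed sets. □

The theorem gives a mixed integer counterpart of the approximation results in [6, 15].

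**Corollary 14** *Let $(\phi,\pi)$ be a minimal pair. If $\phi\ne\phi^0$, then $\phi$ is a uniform limit of extreme liftings of the same $\pi$. In all cases there are extreme pairs $(\phi_k,\pi_k)$ with $\phi_k\to\phi$ uniformly and $\pi_k(w)=\pi(w)+|w|/k$.*

**Proof.** If $\phi\neq\phi^0$, then Lemma 4 and Proposition 5 place $\pi$ in part 3 of Theorem 13. For the second assertion, $P(\pi_k)$ is bounded and not maximal, so part 3 applies to $\pi_k$. Moreover $\phi\in\mathcal M(\pi_k)$. □

## 6 Two rows

### 6.1 $P(\pi)$ is a quadrilateral

The functions of Proposition 12 can have many pieces. For quadrilaterals we now construct extreme liftings with eight pieces modulo $\mathbb Z^2$.

**Notation.** Let $P(\pi)$ be a maximal lattice-free quadrilateral with vertices $f+d^i$ in cyclic order, where indices are taken modulo 4. Its integer points are

$$b^i=f+\delta_id^i+(1-\delta_i)d^{i+1},\qquad0<\delta_i<1.$$

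By [10, Propositions 17 and 53], we may assume that $b^1,\dots,b^4$ are $(1,1),(0,1),(0,0),(1,0)$. Put $q_i=\delta_{i-1}+\delta_i-1$.

We work with epigraphs in $\mathbb R^3$. The epigraph of $\pi$ is the cone $K$ generated by the vectors $(d^i,1)$. The epigraph of $\phi^0$ is $M=K+(\mathbb Z^2\times\{0\})$. We write $\equiv$ for congruence modulo $\mathbb Z^2\times\{0\}$. Define

$$\alpha_i=(1-\delta_{i-1})(d^i,1),\qquad\rho_i=q_i(d^i,1),\qquad s_i=(b^i-f,1)=\alpha_i+\rho_i+\alpha_{i+1}.$$

The relations $s_1+s_3=s_2+s_4$ and $s_i\equiv s_{i+1}$ become

$$\rho_1+\rho_3=\rho_2+\rho_4,\qquad\alpha_i+\rho_i-\rho_{i+1}\equiv\alpha_{i+2}. \tag{11}$$

The linear dependence among the vectors $(d^i,1)$ is unique up to scaling, and its coefficients alternate in sign. Hence the $q_i$ are all zero, all positive or all negative. Reversing the cyclic order, and reflecting the unit square accordingly, changes their sign. We may therefore assume that $q_i\ge0$.

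We call the quadrilateral *balanced* if all $q_i$ vanish. This means that the ratios $(1-\delta_i)/\delta_i$ of consecutive sides are reciprocal. Cornuéjols and Margot [8] proved that $\pi$ is extreme if and only if this fails; see [10, Theorem 54].

We use the following polygons and segments in $\mathbb R^3$, with vertices listed in order.

1. $D_i$ is the parallelogram $0,\ \alpha_i+\rho_i,\ s_i,\ \alpha_{i+1}$. The projections of the $D_i$ form the set $D(\pi)$ of [10].
2. $\Delta_i$ is the triangle $\alpha_i,\ \alpha_i+\rho_{i-1},\ \alpha_i+\rho_i$.
3. $\Delta_i'=s_i-\Delta_{i+1}$ is the triangle $\alpha_i+\rho_i,\ \alpha_i,\ \alpha_i+\rho_i-\rho_{i+1}$.
4. $S_i$ is the segment from $\alpha_i$ to $\alpha_i+\rho_i-\rho_{i+1}$.

By (11), $S_{i+2}$ is congruent to $S_i$ with its direction reversed.

**Lemma 15** *Take $D_1,\dots,D_4$ and, for each $i\in\{1,2\}$, either $\Delta_i,\Delta_{i+2}$ or $\Delta'_i,\Delta'_{i+2}$. The projections of these polygons cover $\mathbb R^2$ modulo $\mathbb Z^2$. In the balanced case the $D_i$ alone suffice, and $\phi^0$ is symmetric.*

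**Proof.** We add the oriented boundaries modulo $\mathbb Z^2\times\{0\}$. Consider the edges of $D_{i-1}$ and $D_i$ that are parallel to $(d^i,1)$. The two edges at the origin cancel except for $\alpha_i\to\alpha_i+\rho_i$. The two edges at $s_{i-1}\equiv s_i$ cancel except for $\alpha_{i+1}+\rho_i\to\alpha_{i+1}$. The total boundary of the parallelograms is therefore $\sum_i\Gamma_i$, where

$$\Gamma_i:\quad\alpha_i+\rho_{i-1}\to\alpha_i\to\alpha_i+\rho_i.$$

By (11), the edge $\alpha_i+\rho_{i-1}\to\alpha_i+\rho_i$ of $\Delta_i$ cancels the corresponding edge of $\Delta_{i+2}$. These two triangles thus have total boundary $-\Gamma_i-\Gamma_{i+2}$.

The same is true of $\Delta'_i$ and $\Delta'_{i+2}$. Indeed, $S_i$ cancels $S_{i+2}$, and the last edge of $\Delta'_i$ is congruent to $\alpha_{i+2}\to\alpha_{i+2}+\rho_{i+1}$. So the chosen polygons have total boundary zero.

All the projected polygons have the same orientation, since the determinants $\det(d^i,d^{i+1})$ have the same sign. Consequently, the number of their integer translates that contain a generic point does not change when the point crosses an edge. This number is constant and positive. The union of the translates is closed, so it is the whole plane.

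In the balanced case the triangles are points and can be omitted. For $(u,t)\in D_i$, both $(u,t)$ and $s_i-(u,t)$ lie in $K$. Hence $\phi^0(u)+\phi^0(r-u)\le1$ for all $u$, and the reverse inequality follows from subadditivity. □

In the unbalanced case, we apply fill-in to a whole segment of columns. For $i=1,2$, define

$$\phi_i(u)=\min\Big\{\phi^0(u),\ \min_{(v,t)\in S_i}\big(t+\phi^0(u-v)\big)\Big\}. \tag{12}$$

**Proposition 16** *If $P(\pi)$ is not balanced, then $\phi_i$ is nonnegative and subadditive, and $\phi_i(r)\ge1$.*

**Proof.** By rotating the unit square, it suffices to treat $i=1$. The epigraph of $\phi_1$ is $N=M\cup(S_1+M)$. By (11), both endpoints of $S_1$ lie in $M$, so $\phi_1\ge0$. The sum of two points of a segment equals one of its endpoints plus a point of the segment. Hence $S_1+S_1\subseteq S_1+M$, and $N+N\subseteq N$. This is subadditivity.

Write $\alpha_j=p_j\rho_j$, where $p_j>0$. Let $\ell_j$ be the linear form that is $0$ on $\rho_j,\rho_{j+1}$ and $1$ on $\rho_{j+2},\rho_{j+3}$. These forms exist by (11), and they define the facets of $K$. For $s=(z-f,1)$ with $z\in\mathbb R^2$, evaluation at the points $b^j$ gives

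$$\begin{aligned}
\ell_1(s)&=p_3(1-z_1)+(p_4+1)(1-z_2), &\qquad \ell_2(s)&=(p_1+1)z_1+p_4(1-z_2),\\
\ell_3(s)&=p_1z_1+(p_2+1)z_2, & \ell_4(s)&=(p_3+1)(1-z_1)+p_2z_2.
\end{aligned}$$

Suppose that $\phi_1(r)<1$. Since $\phi^0(r)\ge1$, there are $z\in\mathbb Z^2$ and $\mu\in[0,1]$ such that $s-\alpha_1-\mu(\rho_1-\rho_2)$ is interior to $K$. This means that

$$\ell_1(s)>0,\qquad\ell_2(s)>p_1+\mu,\qquad\ell_3(s)>p_1,\qquad\ell_4(s)>-\mu.$$

Each possible value of $z_1$ gives a contradiction.

1. If $z_1\ge2$, the first inequality gives $z_2\le0$, and then $\ell_4(s)<-1$.
2. If $z_1=1$, the first and third inequalities give $0<z_2<1$.
3. If $z_1\le0$, the third inequality gives $z_2\ge1$, and then $\ell_2(s)\le0$. □

**Theorem 17** *Let $P(\pi)$ be a maximal lattice-free quadrilateral with $f$ in its interior, and suppose that $\pi$ is extreme. Then $(\phi_1,\pi)$ and $(\phi_2,\pi)$ are distinct extreme pairs. Both functions are piecewise linear with the four gradients of $\pi$, and for every $u$*

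$$\max\{\phi_1(u),\phi_2(u)\}=\phi^0(u),\qquad\min\{\phi_1(u),\phi_2(u)\}=1-\phi^0(r-u). \tag{13}$$

**Proof.** Let $N$ be the epigraph of $\phi_1$. If $Y\in D_i$, then $Y$ and $s_i-Y$ lie in $K\subseteq N$.

Now let $i\in\{1,3\}$ and $Y\in\Delta_{i+1}$. Write $Y=\alpha_{i+1}+\mu\rho_i+\mu'\rho_{i+1}$, with $\mu,\mu'\ge0$ and $\mu+\mu'\le1$. Then $Y\in K$, and

$$s_i-Y=\big(\alpha_i+\mu'(\rho_i-\rho_{i+1})\big)+(1-\mu-\mu')\rho_i\in S_i+K\subseteq N.$$

Thus every point $(u,t)$ of the eight polygons

$$D_1,\ D_2,\ D_3,\ D_4,\ \Delta_2,\ \Delta_4,\ \Delta_1',\ \Delta_3'$$

satisfies $\phi_1(u)\le t$ and $\phi_1(r-u)\le1-t$. By Proposition 16, both inequalities are tight. By Lemma 15, $\phi_1$ is symmetric, and its graph consists of the integer translates of these polygons.

Each polygon is parallel to a facet of $K$, so $\phi_1$ is steep. Also $\phi_1=\pi$ over the $D_i$, and hence near the origin. By Proposition 11, $(\phi_1,\pi)$ is extreme. The same argument applies to $\phi_2$.

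The polygons $D_i$ and $\Delta_i$ lie in $K$. Therefore $\phi_1=\phi^0$ over the $D_i$, $\Delta_2$ and $\Delta_4$, while $\phi_2=\phi^0$ over $\Delta_1$ and $\Delta_3$. Lemma 15 now gives the first identity in (13), and symmetry gives the second. Finally, $\phi_1\ne\phi_2$, because $(\phi^0,\pi)$ is not extreme [10, Corollary 56]. □

Every valid pair $(\phi,\pi)$ satisfies $\phi(u)\ge1-\phi^0(r-u)$, as the solutions with $x(u)=1$ and one continuous column show. For these quadrilaterals, the exact lifting coefficient of any column $u$ is therefore $1-\phi^0(r-u)$, and one of the two functions (12) attains it.

### 6.2 The number of extreme liftings in the plane

**Corollary 18** *Let $P(\pi)\subseteq\mathbb R^2$ be a closed lattice-free convex set with $f$ in its interior.*

1. *There is exactly one extreme lifting if $P(\pi)$ is a split, a maximal lattice-free triangle with several integer points inside one side, or a maximal lattice-free triangle with integral vertices and one integer point inside each side.*
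2. *There is none if $P(\pi)$ is a balanced maximal lattice-free quadrilateral, or if its recession cone is a ray.*
3. *In all other cases there are continuum many, and they are dense in $\mathcal M(\pi)$.*

**Proof.** Part 1 is [10, Example 21 and Theorems 28 and 30]. Part 2 follows from Theorem 13, Lemma 15 and [8].

An unbounded $P(\pi)$ lies in a split. So in the remaining cases the recession cone is $\{0\}$ or a rational line, and it suffices to show that $\phi^0$ is not symmetric. For non-maximal sets this follows from Proposition 5. By the classification in [10, Proposition 13], the only maximal sets left are the triangles with non-integral vertices and one integer point inside each side, and the unbalanced quadrilaterals. These are covered by [10, Proposition 43] and Theorem 17. □

## 7 Examples

**Example 19 (A quadrilateral)** Let $f=(1/2,1/2)$ and

$$\pi(w)=\tfrac23\max\{|w_1+2w_2|,\ |2w_1-w_2|\}.$$

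Here $d^1=(9/10,3/10)$, $d^2=(-3/10,9/10)$, $d^3=-d^1$, $d^4=-d^2$, and every $\delta_i$ equals $2/3$. The segment $S_1$ joins $(3/10,1/10)$ to $(7/10,-1/10)$ at height $1/3$.

For two integer variables with columns $(1/2,0)$ and $(0,1/2)$, trivial fill-in gives the coefficients $(2/3,2/3)$. The function $\phi_1$ gives $(1/3,2/3)$, and $\phi_2$ gives $(2/3,1/3)$.

**Example 20 (A minimal but non-extreme $\pi$)** Let $\pi_1$ come from a maximal lattice-free triangle with non-integral vertices and one integer point inside each side. Let $\pi_2$ come from the interval $[0,1]$. For three rows, put

$$\pi(w)=\tfrac12\pi_1(w_1,w_2)+\tfrac12\pi_2(w_3).$$

The set $P(\pi)$ is a triangular bipyramid, a coproduct in the sense of [1]. Each of its six facets has an integer point in its relative interior, so it is maximal lattice-free. By its definition, $\pi$ is not extreme.

The trivial fill-in function of $\pi$ is the average of those of $\pi_1$ and $\pi_2$. The second is symmetric and the first is not, so their average is not. By Theorem 13, continuum many extreme inequalities have this minimal, non-extreme $\pi$ as their continuous part. By Corollary 18 and [8], this cannot happen with two rows.

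**Example 21 (A disc)** Let $f=(1/2,1/2)$ and $\pi(w)=\sqrt2\,|w|$. Then $P(\pi)$ is the disc circumscribed about the unit square, which is lattice-free but not maximal. By Propositions 5 and 12, there are continuum many extreme liftings that equal $\sqrt2\,|u|$ near the origin.

## 8 Conclusion

The gauge of a closed lattice-free convex set with $f$ in its interior has zero, one or continuum many extreme liftings. Theorem 13 decides which case occurs from the recession cone, the symmetry of the trivial fill-in function and the extremality of the gauge. In the last case, every minimal lifting can be approximated by extreme ones without changing any coefficient of a continuous variable.

For two rows the three cases are listed explicitly, and every maximal lattice-free quadrilateral with an extreme gauge has two extreme liftings in closed form. For more rows, the theorem uses the symmetry of $\phi^0$ as a criterion and does not list the sets that satisfy it. We have also not bounded the number of pieces needed in Proposition 12. Such a bound, and a computational study of the functions (12), would be useful.
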